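# A Square-Root Law for Vibrational Stabilization of Network Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrational control stabilizes a network without measuring its state, by oscillating edge weights at high frequency. On an all-to-all network of $n$ stable nodes, the design of Nobili et al. vibrates $n(n-1)/2$ edges. We ask how few edges can make the averaged system Hurwitz. Let $n\ge25$, and let $r$ be the integer nearest to $\sqrt{n/2}$. We prove that $r+1$ edges suffice for almost every choice of weights, while an open set of weights needs at least $r$, whatever the placement and the waveforms. Almost every coupling matrix needs at least $\lfloor\sqrt n/2\rfloor$ edges once the coupling is strong enough. Covering all weights takes exactly $n-1$ edges. If each edge carries one sinusoid and the vibrated edges form no directed cycle, covering almost all weights already takes a number linear in $n$. The construction also applies to sparse networks that have a suitable partition, including square grids.

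## I. Introduction

A network of stable units can be destabilized by its couplings. Nobili, Qin, Avizzano, Bassett and Pasqualetti [1] showed that fast zero-mean oscillations of the couplings restore stability when opposite edges have equal signs and the one-way edges form no directed cycle. Their design vibrates one edge of every bidirected pair. Each vibrated edge needs an actuator, so we ask how far this number can be reduced.

**Related work.** Vibrational stabilization of unconstrained linear systems goes back to Meerkov [2], and spectrum assignment by vibrations was studied in [3]. The closest work after [1] is that of Qin et al. [4]. They observed that two edges vibrated at the same frequency can alter or create a third edge of the averaged network, and they derived further sufficient conditions. Such cross effects explain how $k$ edges can supply on the order of $k^2$ parameters. We know of no earlier lower bound of order $\sqrt n$ on the number of vibrated edges, and of no sublinear design for generic dense networks.

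Our methods borrow from output feedback theory. For plants with $m$ inputs and $p$ outputs, $mp\ge n$ is necessary for generic stabilizability [5], and $mp>n$ is sufficient for generic real pole placement [6], [7]. See [8] for recent work on the case $mp=n$. We use the compactification of controller families from [5], [9], and linearization at a dependent compensator from [6], [7], [10]. Those results concern unstructured plants and proper compensators. Here plants may be sparse and vibrations act like derivative feedback, so we prove the statements we need. We also use antidiagonal leading terms of minors, as in [11], and averaging over rotations, as in [12].

**Paper contribution.** First, for complete graphs, we determine to within one the number of edges needed to stabilize the averaged system for almost all weights. We also give the exact number for all weights, and a lower bound for generic strongly coupled networks. Second, we give a graph condition under which vibrating the edges among $k$ nodes approximately assigns the whole averaged spectrum, subject only to its fixed sum. It applies to generic weights on networks with up to $2k(k-1)$ nodes. Third, we show that the class of inputs used in [1] cannot achieve a sublinear count on complete graphs.

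**Notation.** The edge from $j$ to $i$ is $(j,i)$. We write $e_i$ for the unit vectors, $E_{ij}=e_ie_j^\top$, and $\mathbf 1$ for the all-ones vector. The complete directed graph is $\mathcal K_n$. The space of real polynomials of degree at most $m$ is $\mathcal P_m$. A property is *generic* in a linear space if it holds outside the zero set of a nonzero polynomial. Time averages are denoted by $\langle\cdot\rangle$.

## II. Problem Formulation

### A. Linear network systems

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ nodes, and consider
$$\dot x=Mx,\qquad M=D+A .$$
Here $D=\operatorname{diag}(d_1,\dots,d_n)$, the matrix $A$ has zero diagonal, and $a_{ij}=0$ for $(j,i)\notin\mathcal E$. These matrices $M$ form a linear space $\mathcal M(\mathcal G)$.

We call $M$ *admissible* if all edge weights are nonzero and the assumptions of [1] hold: $d_i<0$ and $a_{ij}a_{ji}\ge0$. The admissible matrices form an open subset of $\mathcal M(\mathcal G)$.

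### B. Vibrational control in network systems

The controlled system is
$$\dot x=\Big(M+\frac1\varepsilon V\big(\tfrac t\varepsilon\big)\Big)x, \tag{1}$$
where $V$ is piecewise continuous and has zero mean. A *placement* $\mathcal E_{\rm ctl}$ is a set of edges, and we require $v_{ij}\equiv0$ for $(j,i)\notin\mathcal E_{\rm ctl}$. A placement may also contain loops $(i,i)$, which stand for vibrations of $d_i$ and count as edges.

Let $\Psi'(s)=V(s)\Psi(s)$ and $\Psi(0)=I$. As in [1], [4], we consider inputs for which $\Psi$ and $\Psi^{-1}$ are bounded and the *functional matrix*
$$\bar M=\langle\Psi^{-1}M\Psi\rangle$$
exists. Note that $\operatorname{tr}\bar M=\operatorname{tr}M$. In all our designs, $V$ and $\Psi$ are $2\pi$-periodic. A Hurwitz $\bar M$ then makes (1) exponentially stable for all sufficiently small $\varepsilon>0$ [13, Ch. 10].

**Definition 1.** Let $\kappa(M)$ be the least size of a placement on which some input makes $\bar M$ Hurwitz. Let $\kappa_n$ be the least $k$ such that $\kappa(M)\le k$ for almost every admissible $M$ on $\mathcal K_n$.

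Our lower bounds concern this averaging mechanism. They make no claim about stabilization at a specially tuned finite $\varepsilon$.

## III. Vibrational Control with Few Edges

### A. Averaged system and functional network

We first describe what a small placement can do. All lemmas are proved in the Appendix.

Fix a placement of $k$ edges touching $\nu$ nodes. Let $\mathcal R$ be the span of the $E_{ij}$ for which $i$ is the head of some vibrated edge and $j$ is the tail of some vibrated edge. Let $\mathcal L\subseteq\mathcal R$ be the span of all nonempty products of the $E_{ij}$ with $(j,i)\in\mathcal E_{\rm ctl}$. Put $\delta=\dim\mathcal L+\dim\mathcal R$. Clearly $\nu\le2k$ and $\delta\le2k^2$.

**Lemma 1.** Every functional matrix on this placement is a limit of matrices whose characteristic polynomials are constant multiples of
$$\det\big(\lambda(I+L)-K-M\big),\qquad L\in\mathcal L,\ K\in\mathcal R. \tag{2}$$
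If $k\ge3$, then $\delta+\nu+2\le2k(k+1)$.

Counting parameters does not by itself rule out stabilization, because stability is an open condition and $K,L$ are unbounded. The next lemma supplies the missing step.

Let $1\le p<n$ and $\Pi=\operatorname{diag}(0_p,I_{n-p})$. Let $Y_\theta(z)$ be a $p\times p$ matrix that is affine in $z$ and rational in $d$ parameters $\theta$. Put
$$\chi_\theta(z,X)=\det\big(z\Pi+\operatorname{diag}(Y_\theta(z),0)-X\big). \tag{3}$$
Call $X\in\mathbb R^{n\times n}$ *pinned* if there is $\rho$ such that $\chi_\theta(\cdot,X')$ has a zero in $|z|\le\rho$ for every $X'$ in some fixed neighborhood of $X$ and every $\theta$ at which $Y_\theta$ is defined.

**Lemma 2.**

(a) If $d<n-p$, a generic $X$ is pinned.

(b) If $d<n-2p$, a generic $X$ with zero leading $p\times p$ block is pinned.

(c) If $d+p+1<\lfloor(n-p)/2\rfloor$, a generic $X$ with zero diagonal has the following property. There are no sequences of real $X_l\to X$, real $Y_{\theta_l}$ and $\epsilon_l\to0$ such that all zeros of $\chi_{\theta_l}(\cdot,X_l)$ satisfy $|\operatorname{Re}z|\le\epsilon_l$.

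### B. Vibrational stabilizability

**Theorem 1 (Square-root law).** Let $n\ge25$, and let $r$ be the integer nearest to $\sqrt{n/2}$. On $\mathcal K_n$:

(I) $r\le\kappa_n\le r+1$. Moreover, $\kappa(M)\ge r$ on a nonempty open set of admissible matrices.

(II) For generic $A$ and every $D$ with negative diagonal entries, $\kappa(D+gA)\ge\lfloor\sqrt n/2\rfloor$ for all sufficiently large $g$.

(III) The maximum of $\kappa(M)$ over all admissible $M$ is $n-1$.

**Example 1.** For $n=10^4$, the placement of [1] has $49{,}995{,}000$ edges, whereas $\kappa_n$ is $71$ or $72$.

The hard instances for (I) are perturbations of the mutually inhibitory network
$$M_*=I-2\,\mathbf 1\mathbf 1^\top .$$
It has $d_i=-1$ and $a_{ij}=-2$, so it is admissible.

**Theorem 2 (An eigenvalue that vibrations cannot remove).** Let $k\ge3$ and $n>2k(k+1)$. For generic $X\in\mathbb R^{n\times n}$ there are $\rho>0$ and a neighborhood $\mathcal O$ of $X$ with the following property. For all $X'\in\mathcal O$ and $\eta>0$, every functional matrix of $M_*+\eta X'$ obtained from at most $k$ edges has an eigenvalue in the disk $|\lambda-1|\le\rho\eta$.

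*Proof.* There are finitely many placements, and any placement can be enlarged. So it suffices to treat one placement with exactly $k$ edges. For $M=M_*+\eta X$ and $\lambda=1+\eta z$, the determinant (2) equals
$$\eta^n\det\big(z(I+L)+K'+\tau\mathbf 1\mathbf 1^\top-X\big), \tag{4}$$
where $K'=(L-K)/\eta\in\mathcal R$ and $\tau=2/\eta$.

Let $\Sigma$ be spanned by $\mathbf 1$ and the unit vectors of the touched nodes. Its dimension is $p=\nu+1$. The row and column spaces of $L$, $K'$ and $\mathbf 1\mathbf 1^\top$ lie in $\Sigma$. In an orthonormal basis that starts with a basis of $\Sigma$, the determinant in (4) therefore has the form (3), with $\theta=(L,K',\tau)$ and $d=\delta+1$.

By Lemma 1, $d+p=\delta+\nu+2<n$. Lemma 2(a) now gives a zero with $|z|\le\rho$, uniformly in $L,K,\eta$ and locally uniformly in $X$. Since the disk is closed, the conclusion passes to the limit in Lemma 1. ∎

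### C. Design of vibrational control

We use inputs with finitely many harmonics,
$$v_{ij}(s)=\sum_{\ell\ge1}\mu_{ij\ell}\sin(\ell s),\qquad (j,i)\in\mathcal E_{\rm ctl}. \tag{5}$$

**Theorem 3 (Design of vibrational control).** Let $k\ge3$. Suppose that $\mathcal V$ is partitioned into $\mathcal V_1,\dots,\mathcal V_k$ with $j\in\mathcal V_j$, and that:

(i) $\mathcal E_{\rm ctl}\subseteq\mathcal E$ is the edge set of a strongly connected graph on $\{1,\dots,k\}$;

(ii) each $\mathcal V_j$ induces a strongly connected subgraph of $\mathcal G$ with at most $2k-2$ nodes;

(iii) each node $j\le k$ is joined in both directions to another node of $\mathcal V_j$.

Then, for generic $M\in\mathcal M(\mathcal G)$, the characteristic polynomials of the functional matrices produced by (5) are dense among the real monic polynomials of degree $n$ whose roots sum to $\operatorname{tr}M$.

In particular, all eigenvalues can be brought arbitrarily close to $\operatorname{tr}M/n$. For admissible $M$ this stabilizes the network. Since the trace is fixed, no placement gives a spectral abscissa below this value.

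Split $M$ into blocks $M_{11},M_{12},M_{21},M_{22}$, with $M_{11}$ of size $k\times k$. Then $\Psi=\operatorname{diag}(\psi,I)$ and
$$\bar M=\begin{bmatrix}\langle\psi^{-1}M_{11}\psi\rangle&\langle\psi^{-1}\rangle M_{12}\\ M_{21}\langle\psi\rangle&M_{22}\end{bmatrix}. \tag{6}$$
The idea is to turn the first $k$ nodes into a dynamic compensator for the other nodes. This takes two lemmas.

**Lemma 3.** Let $k\ge3$, assume (i), and suppose that $M_{11}$ is not a multiple of $I$. Inputs (5) give a $2\pi$-periodic $\psi$. The resulting triples $(\langle\psi^{-1}\rangle,\langle\psi\rangle,\langle\psi^{-1}M_{11}\psi\rangle)$ are dense among all triples of real $k\times k$ matrices whose third member has trace $\operatorname{tr}M_{11}$.

**Lemma 4.** Assume (ii) and (iii). For generic $M\in\mathcal M(\mathcal G)$, the map
$$\Delta_M(W)=\det\begin{bmatrix}\lambda W_1+W_2&W_3M_{12}\\-M_{21}&\lambda I-M_{22}\end{bmatrix},\qquad W=[W_1\ W_2\ W_3]\in\mathbb R^{k\times3k},$$
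is onto $\mathcal P_n$.

*Proof of Theorem 3.* Given a target polynomial $\phi$, choose $W$ with $\Delta_M(W)=\phi$. The coefficient of $\lambda^n$ gives $\det W_1=1$. Hence $\phi$ is the characteristic polynomial of
$$\begin{bmatrix}-W_1^{-1}W_2&-W_1^{-1}W_3M_{12}\\M_{21}&M_{22}\end{bmatrix}.$$
The roots of $\phi$ sum to $\operatorname{tr}M$, so the leading block has trace $\operatorname{tr}M_{11}$. By (i), a generic $M_{11}$ is not scalar. Lemma 3 and (6) show that the displayed matrix is a limit of functional matrices. ∎

*Proof of Theorem 1.* (I) We have $r\ge4$ and $2r(r-1)<n\le2r(r+1)$. Apply Theorem 2 with $k=r-1$, taking $\mathcal O$ open and bounded. For small $\eta$, the open set $M_*+\eta\mathcal O$ consists of admissible matrices with $\kappa\ge r$.

For $k=r+1$ we have $2k\le n\le k(2k-2)$. So $\mathcal V$ splits into $k$ parts with sizes between $2$ and $2k-2$. Theorem 3 applies with $\mathcal E_{\rm ctl}$ a directed $k$-cycle.

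(II) Put $k=\lfloor\sqrt n/2\rfloor-1$, so that $n\ge4(k+1)^2$. For each placement of $k$ edges, list the touched nodes first. Then (2) has the form (3) with $p=\nu$ and $d=\delta$, and
$$d+p+1\le2k^2+2k+1<2k^2+3k+2\le\lfloor(n-p)/2\rfloor .$$
Let $A$ satisfy the conclusion of Lemma 2(c) for all these placements.

Suppose that $\kappa(D+g_lA)\le k$ along a sequence $g_l\to\infty$. We may assume that the placement is the same for all $l$. Averaging is linear in $M$, so $X_l=A+D/g_l$ has a Hurwitz functional matrix. Its trace is $\operatorname{tr}D/g_l$, so its eigenvalues have real parts in $[\operatorname{tr}D/g_l,0)$. Lemma 1 then gives real determinants (2), with $M=X_l$, whose zeros satisfy $|\operatorname{Re}\lambda|\le2|\operatorname{tr}D|/g_l$. This contradicts Lemma 2(c).

(III) For $M=M_*$ and $\lambda=1$, the matrix in (2) is $L-K+2\,\mathbf 1\mathbf 1^\top$. With $k$ edges, its rank is at most $k+1$. If $k\le n-2$, every functional matrix therefore has the eigenvalue $1$.

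Conversely, given any admissible $M$, vibrate a directed cycle on the first $n-1$ nodes. By Lemma 3, the matrix (6) can be brought arbitrarily close to the Hurwitz matrix $\operatorname{diag}\big(\frac{\operatorname{tr}M_{11}}{n-1}I,\ d_n\big)$. ∎

**Example 2.** In the bidirected $\ell\times\ell$ grid with $\ell\ge3$, take the rows as the parts and vibrate the edges of the first column. For generic admissible weights, these $2(\sqrt n-1)$ boundary edges stabilize the whole grid. The placement of [1] has $2(n-\sqrt n)$ edges.

**Remark 1.** On any graph, the density conclusion of Theorem 3 requires $2|\mathcal E_{\rm ctl}|^2\ge n-1$. Indeed, by Lemma 1, a rational image of $\mathbb R^\delta$ must then be dense in an affine space of dimension $n-1$. Thus Example 2 has the optimal order for spectrum assignment.

### D. Single sinusoids need linearly many edges

The design in [1] puts one sinusoid on each edge of an acyclic placement. More generally, consider inputs
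$$V(s)=\sum_{\ell=1}^h\mu_\ell\sin(\omega_\ell s)E_{i_\ell j_\ell}, \tag{7}$$
where the edges $(j_\ell,i_\ell)$ may repeat but contain no loop or directed cycle.

**Theorem 4 (Acyclic sinusoidal designs).** On $\mathcal K_n$ with $n\ge2$:

(I) If $n>6h+3$, there is a set of admissible matrices of positive measure for which no input (7) gives a Hurwitz functional matrix.

(II) For generic admissible $M$, some input (7) with $h=n-1$ does.

*Proof.* (I) Fix the edges. Also fix which of the sums $\sum m_\ell\omega_\ell$ vanish, for integer vectors $m$ with $\sum|m_\ell|\le2n$. There are finitely many such cases.

By acyclicity, $\Psi$ and $\Psi^{-1}$ are unipotent and are finite sums of iterated integrals of depth less than $n$. Within one case, their entries, and products of two entries, are sums of terms
$$c(\mu,\omega)\,s^a\exp\Big(\sqrt{-1}\,s\sum m_\ell\omega_\ell\Big)$$
with $c$ rational. When such a sum is bounded, its mean is its constant term. By formula (8) in the Appendix, the matrices $L,K$ in (2) are therefore rational functions of $\mu,\omega$ and of the entries of $M$ between touched nodes.

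Take $M=M_*+\eta X$ and use the basis from the proof of Theorem 2, where now $p\le2h+1$. Fix the leading $p\times p$ block of $X$ in that basis. This fixes the entries of $X$ between touched nodes. Absorb the block into $Y_\theta$. The determinant in (4) then has the form (3), with $\theta=(\mu,\omega,\eta)$ and $d=2h+1<n-2p$.

By Lemma 2(b), for almost every choice of the other entries of $X$ there is $\rho$ such that (4) always has a zero in $|z|\le\rho$. This property of $X$ is semialgebraic, hence measurable. By Fubini's theorem, it holds for almost every $X$, in all the cases at once.

So a single $\rho$ works on a set of positive measure of matrices with $\|X\|_2<1$. For fixed $\eta<\min(1,1/\rho)$, the corresponding matrices $M_*+\eta X$ are admissible. Each of their functional matrices under (7) has an eigenvalue with positive real part.

(II) Split $M$ into blocks with $M_{11}=d_1$. Let $V(s)=\sin(s)B$, where $B=\binom0b e_1^\top$ and $b\in\mathbb R^{n-1}$. Then $\Psi=(I-\cos(s)B)(I+B)$, so $\bar M$ is similar to
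$$M-\tfrac12BMB=M-\tfrac12(M_{12}b)B .$$
Thus we can add to $M_{21}$ any vector $u$ with $M_{12}u<0$. This changes the characteristic polynomial by $-M_{12}\operatorname{adj}(\lambda I-M_{22})u$.

For generic $M$ the pair $(M_{12},M_{22})$ is observable. The change can then be any element of $\mathcal P_{n-2}$ with a positive coefficient of $\lambda^{n-2}$. With $a=\operatorname{tr}M/n<0$ and $\Omega$ large, we can therefore obtain the Hurwitz polynomial $(\lambda-a)^{n-2}\big((\lambda-a)^2+\Omega^2\big)$. ∎

## IV. Conclusions

For complete networks stabilized through averaging, the $n(n-1)/2$ edges of [1] can be reduced to $\sqrt{n/2}+O(1)$ for almost all weights, and no further. Covering every weight, or keeping the input class of [1], takes linearly many edges.

We have not decided between $r$ and $r+1$, and we have not bounded the amplitudes or the number of harmonics in (5). For sparse graphs, our lower bound covers spectrum assignment only. The corresponding question for stabilization remains open.

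## Appendix

**Proof of Lemma 1.** By the Peano–Baker series, $P(s)=\Psi^{-1}(s)-I$ and $Q(s)=\Psi(s)-I$ lie in $\mathcal L$. Also $P(s)MQ(s)\in\mathcal R$. Let $P,Q,R$ be the means of these three bounded functions, taken along a common sequence of averaging times. Then
$$\bar M=(I+P)M(I+Q)+R-PMQ .$$
If $I+P$ and $I+Q$ are invertible, their inverses lie in $I+\mathcal L$ by the Cayley–Hamilton theorem. Multiplying $\lambda I-\bar M$ on the left and right by these inverses gives the matrix in (2), with
$$L=(I+P)^{-1}(I+Q)^{-1}-I,\qquad K=(I+P)^{-1}(R-PMQ)(I+Q)^{-1}. \tag{8}$$
Otherwise, replace $P,Q$ by $cP,cQ$ and let $c\to1$.

The last claim is immediate if $\nu\le2k-2$. If $\nu\ge2k-1$, then $\nu>k+1$, so the placement is disconnected as an undirected graph. Take edges $(j,i)$ and $(j',i')$ in different components. The matrices $E_{ij'}$ and $E_{i'j}$ belong to $\mathcal R$, while every element of $\mathcal L$ vanishes in those two positions. Hence $\delta\le2k^2-2$, which proves the claim. ∎

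**Proof of Lemma 2.** Put $N=n-p$. We work over $\mathbb C$. A proper complex algebraic set meets the real space in a proper real algebraic set.

*Step 1: compactification.* For $T,U\subseteq\{1,\dots,p\}$ with $|T|=|U|$, let $f_{TU}(z,X)$ be the minor of $z\Pi-X$ with rows $T\cup\{p+1,\dots,n\}$ and columns $U\cup\{p+1,\dots,n\}$. It is homogeneous of degree $|T|+N$ in $(z,X)$. For a tuple $\varphi=(\varphi_{TU})$ of polynomials in $z$ of degree at most $p$, put
$$F_\varphi(z,X)=\sum_{T,U}\varphi_{TU}(z)f_{TU}(z,X).$$
Expanding (3) gives $\chi_\theta=F_{\varphi(\theta)}$, where $\varphi(\theta)$ lists the signed minors of $Y_\theta$. One of them is the empty minor $1$, so $\varphi(\theta)$ defines a point of projective space. Let $\mathcal Z$ be the Zariski closure of these points. Then $\dim\mathcal Z\le d$.

*Step 2: independent coefficients.* Fix any $\varphi\ne0$. We find $N$ consecutive positive powers of $z$ whose coefficients in $F_\varphi$ have pairwise coprime leading monomials.

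Give $x_{ij}$ the weight $a_i+b_j$, where $a_i=2^i$ and $b_i=2^{p+i}$ for $i\le p$, and $a_i=b_i=0$ for $i>p$. All monomials in $f_{TU}$ have weight $\sum_Ta_i+\sum_Ub_j$. Different pairs $(T,U)$ have different weights.

Among the pairs with $\varphi_{TU}\neq0$ that maximize $\deg\varphi_{TU}+|T|$, choose the heaviest. Put $u=|T|$ and $e=\deg\varphi_{TU}$. Write $[x'_{ab}]$ for the corresponding square submatrix of $X$, with rows and columns renumbered in order from $1$ to $u+N$.

Order the monomials in $X$ by the following criteria in turn:

1. larger total degree;
2. larger weight;
3. smaller sum of $(a+b)^2$ over the factors $x'_{ab}$;
4. lexicographic order.

This is a graded monomial order.

Let $0\le j<N$ and $l=u+j$, and consider the coefficient of $z^{e+N-j}$ in $F_\varphi$. The first two criteria select a nonzero multiple of the coefficient of $z^{N-j}$ in $f_{TU}$. Up to sign, that coefficient is the sum of the principal minors of $[x'_{ab}]$ on index sets $\Lambda\supseteq\{1,\dots,u\}$ with $|\Lambda|=l$.

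For $l\ge1$ and a permutation $\pi$ of $\Lambda$, the Cauchy–Schwarz inequality gives
$$\sum_{a\in\Lambda}(a+\pi(a))^2\ge\frac4l\Big(\sum_{a\in\Lambda}a\Big)^2\ge l(l+1)^2 .$$
Equality holds throughout exactly when $\Lambda=\{1,\dots,l\}$ and $\pi(a)=l+1-a$. The leading monomial is therefore
$$\prod_{a+b=l+1}x'_{ab}. \tag{9}$$
For $l=0$ it is $1$. Different values of $l$ use disjoint sets of variables.

For a graded order, an ideal and its ideal of leading terms have zero sets of the same dimension [14, Ch. 9, §3]. Hence the common zero set of any $c$ of these $N$ coefficients is empty or has codimension at least $c$.

*Step 3: conclusions.* Let $\mathcal C$ be the set of $X$ for which $F_\varphi(\cdot,X)$ is constant, possibly zero, for some $\varphi\in\mathcal Z$. It is algebraic, because $\mathcal Z$ is projective. By Step 2, the set of such pairs $(\varphi,X)$ has dimension at most $d+n^2-N$. So $\mathcal C$ has codimension at least $N-d$.

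Every real $X\notin\mathcal C$ is pinned. Otherwise there are $X_l\to X$ and unit vectors $\varphi_l$, representing points of $\mathcal Z$, such that $F_{\varphi_l}(\cdot,X_l)$ has no zero in $|z|\le l$. Along a subsequence, these polynomials converge to a nonconstant $F_\varphi(\cdot,X)$. This limit has a zero, contradicting Hurwitz's theorem. This proves (a).

For $j\ge p$, the monomial (9) contains no variable from the leading block of $X$, since $l+1>2u$. It remains the leading monomial when that block is set to zero. Within this subspace, $\mathcal C$ thus has codimension at least $N-p-d$. This proves (b).

For (c), let $\mathcal C'$ be the algebraic set of $X$ for which some $F_\varphi(\cdot,X)$ with $\varphi\in\mathcal Z$ is even or odd. Either parity makes at least $\lfloor N/2\rfloor$ of the coefficients in Step 2 vanish. So $\mathcal C'$ has codimension at least $\lfloor N/2\rfloor-d>p+1$.

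Each $f_{TU}$ is invariant under conjugation of $X$ by $\operatorname{diag}(I_p,S)$ with $S$ invertible, and hence so is $\mathcal C'$. Every traceless complex matrix is similar to one with zero diagonal. If $\mathcal C'$ contained all matrices with zero diagonal, it would therefore contain the subspace
$$\{X:\ x_{11}=\dots=x_{pp}=0,\ \operatorname{tr}X=0\},$$
which has codimension $p+1$. Thus a generic $X$ with zero diagonal lies outside $\mathcal C'$.

Finally, suppose that the sequences in (c) exist. Normalize $\varphi(\theta_l)$ and pass to a convergent subsequence. The limit $F_\varphi(\cdot,X)$ is real. By Hurwitz's theorem, it is zero or all its zeros are on the imaginary axis. It is then even or odd, so $X\in\mathcal C'$. ∎

**Proof of Lemma 3.** Let $H=M_{11}-\frac{\operatorname{tr}M_{11}}kI\ne0$. For $g\in SL_k(\mathbb R)$, put $\Phi(g)=(g^{-1},g,g^{-1}Hg)$.

*Step 1: the convex hull of the $\Phi(g)$ contains all triples with traceless third member.* Otherwise some function
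$$f(g)=\operatorname{tr}(Y_1g^{-1})+\operatorname{tr}(Y_2g)+\operatorname{tr}(Y_3g^{-1}Hg)$$
is bounded above, where $\operatorname{tr}Y_3=0$ and not all $Y_i$ vanish.

Let $\Gamma$ be the group of signed permutation matrices of determinant one. For $k\ge3$, it fixes no nonzero vector and commutes only with scalar matrices. Hence $\sum_{O\in\Gamma}f(gO)=0$ for every $g$, so $f$ is also bounded below. For $i\ne j$, the polynomial $\tau\mapsto f(g(I+\tau E_{ij}))$ is then constant. These elementary matrices generate $SL_k(\mathbb R)$, so $f$ is constant. Its average over $\Gamma$ is zero, so $f\equiv0$.

Products of elementary matrices depend polynomially on their parameters, so $f$ also vanishes on $SL_k(\mathbb C)$. Multiplying $g$ by a primitive $k$th root of unity $\zeta$ multiplies the three terms of $f$ by the distinct numbers $\zeta^{-1},\zeta,1$. Hence each term vanishes identically.

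The group $SL_k$ spans all matrices, so $Y_1=Y_2=0$. The conjugates of $H$ span a nonzero ideal of the simple Lie algebra $\mathfrak{sl}_k$, so $Y_3=0$. This is a contradiction.

*Step 2: realization.* For $(j,i)\in\mathcal E_{\rm ctl}$, a short pulse multiplies $\psi$ on the left by any $I+\tau E_{ij}$. For distinct $i,j,l$, the group commutator of $I+\tau E_{ij}$ and $I+E_{jl}$ is $I+\tau E_{il}$. By (i), finitely many pulses therefore connect any two elements of $SL_k(\mathbb R)$. Speeding up the pulses does not change the path of $\psi$.

Given a convex combination $\sum c_a\Phi(g_a)$, steer $\psi$ quickly to each $g_a$ and rest there for a time close to $\pi c_a$. The mean of $\Phi(\psi)$ over $[0,\pi]$ is then as close as we wish to this combination. That mean depends continuously on $V\in L^1[0,\pi]$, and sine polynomials are dense in $L^1[0,\pi]$. So we may take $V$ of the form (5).

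Any such $V$ is odd and $2\pi$-periodic, so $\psi(-s)=\psi(s)$. In particular $\psi(-\pi)=\psi(\pi)$. Hence $\psi$ is $2\pi$-periodic, and its full time averages equal those over $[0,\pi]$. ∎

The proof of Lemma 4 uses the following fact twice.

**Lemma 5.** Let $Z=[Z_1(\zeta,\theta_1)\ \cdots\ Z_k(\zeta,\theta_k)]$ be a polynomial matrix, where $\zeta$ is a scalar and the $\theta_j$ are disjoint groups of variables. Suppose that, for each $\zeta\in\mathbb C$ and each $j$, the blocks other than $Z_j$ together have full row rank for some complex $\theta$. Then, for generic real $\theta$, the matrix $Z$ has full row rank at every $\zeta\in\mathbb C$.

*Proof.* Let $g\in\mathbb C[\zeta,\theta]$ be the greatest common divisor of the maximal minors. For each $j$ it divides a nonzero minor that does not involve $\theta_j$, so $g\in\mathbb C[\zeta]$. By hypothesis it has no root, so it is constant. By Gauss's lemma, the minors are coprime in $\mathbb C(\theta)[\zeta]$. Clearing denominators in a Bézout identity puts a nonzero polynomial in $\theta$ alone in their ideal. Wherever that polynomial is nonzero, the minors have no common root. ∎

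**Proof of Lemma 4.** It suffices to find a real $W$ at which $\Delta_M$ vanishes and has a surjective derivative. The image of $\Delta_M$ then contains a neighborhood of $0$, and scaling one row of $W$ gives all of $\mathcal P_n$. We first find such a $W$ for one matrix $M^0$ whose weights between different parts are zero.

*Step 1: choice of $M^0$.* Put $m_j=|\mathcal V_j|\ge2$, and number the parts so that $m=m_1$ is largest. Let $A_j$ be the principal submatrix on $\mathcal V_j\setminus\{j\}$. Let $b_j$ and $c_j$ be the column and row of weights from and to node $j$ within its part. Define
$$\alpha_j=\det(\lambda I-A_j),\qquad\beta_j=c_j\operatorname{adj}(\lambda I-A_j)b_j .$$
A Schur complement gives $\Delta_{M^0}(W)=\det G$, where
$$G_{ij}=(W_1)_{ij}\lambda\alpha_j+(W_2)_{ij}\alpha_j+(W_3)_{ij}\beta_j .$$
So the entries of column $j$ of $G$ are arbitrary elements of $\mathcal U_j=\operatorname{span}\{\lambda\alpha_j,\alpha_j,\beta_j\}\subseteq\mathcal P_{m_j}$.

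By Lin's theorem [15], a structured pair with free diagonal, in which every state is reachable from the input, is generically controllable. By (ii), this applies to $(A_j,b_j)$ and to $(A_j^\top,c_j^\top)$. Hence $\alpha_j$ and $\beta_j$ are generically coprime.

Introduce polynomials $q_j\in\mathcal P_{m-m_j}$, and put
$$\gamma_j^\zeta(\lambda)=\frac{\alpha_j(\lambda)\beta_j(\zeta)-\beta_j(\lambda)\alpha_j(\zeta)}{\lambda-\zeta}\quad(\zeta\in\mathbb C),\qquad\gamma_j^\infty=\beta_j .$$
We claim that, for generic weights and generic $q_j$,
$$\{q_j\alpha_j,\ q_j\gamma_j^\zeta\}_{j=1}^k\ \text{ spans }\ \mathcal P_{m-1}\otimes\mathbb C\quad\text{for every }\zeta\in\mathbb C\cup\{\infty\}. \tag{10}$$
The point $\infty$ imposes a single rank condition. By Lemma 5, it is therefore enough to show that, at each fixed $\zeta\in\mathbb C\cup\{\infty\}$, any $k-1$ of the pairs span for some complex parameters.

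In each part, give weight one to the two edges in (iii) and weight zero to the other edges. Give the neighbor in (iii) the diagonal entry zero. Then $\alpha_j=\lambda\beta_j$, and $\beta_j$ is an arbitrary monic polynomial of degree $m_j-2$. Thus $f_j=q_j\beta_j$ is an arbitrary polynomial of degree $m-2$. If $\zeta=\infty$ or $f_j(\zeta)\neq0$, the $j$th pair spans the same space as $\{\lambda f_j,f_j\}$.

Because $m\le2k-2$, the $k-1$ choices $f=\lambda^{\min(2i,m-2)}$, for $0\le i\le k-2$, give a spanning family. A small perturbation makes each $f$ have degree $m-2$ and, if $\zeta$ is finite, not vanish at $\zeta$. This proves (10).

Fix real weights and $q_j$ satisfying (10), with each $(A_j,b_j)$ controllable, each pair $\alpha_j,\beta_j$ coprime, and the constant $q_1$ nonzero. This defines $M^0$.

*Step 2: choice of $W^0$.* Define $\sigma:\bigoplus_j\mathcal U_j\to\mathcal P_m$ by $\sigma(p)=\sum q_jp_j$. By the value at $\infty$ of an element of $\mathcal U_j$ or $\mathcal P_m$, we mean its coefficient of $\lambda^{m_j}$ or $\lambda^m$, respectively.

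Work over $\mathbb C$ and fix $\zeta\in\mathbb C\cup\{\infty\}$. If $\zeta$ is finite, $(\lambda-\zeta)\alpha_j$ and $(\lambda-\zeta)\gamma_j^\zeta$ belong to $\mathcal U_j$ and vanish at $\zeta$. If $\zeta=\infty$, the same is true of $\alpha_j$ and $\beta_j$. By (10), every element of $\mathcal P_m$ that vanishes at $\zeta$ equals $\sigma(p')$ for some $p'$ with $p'(\zeta)=0$. Using two different values of $\zeta$ shows that $\sigma$ is onto.

Moreover, the map $p\mapsto(p_2(\zeta),\dots,p_k(\zeta))$ sends $\ker\sigma$ onto $\mathbb C^{k-1}$. To see this, note that evaluation at $\zeta$ is nonzero on each $\mathcal U_j$, by coprimality or, at $\infty$, because $\alpha_j$ is monic. Choose $p_2,\dots,p_k$ with the desired values. Choose $p_1$ so that $\sigma(p)$ vanishes at $\zeta$. Then subtract a $p'$ with $p'(\zeta)=0$ and $\sigma(p')=\sigma(p)$.

Take $k$ generic real elements of $\ker\sigma$ as the rows of $G$, and let $G'$ consist of the last $k-1$ columns. Apply Lemma 5 to $G'^\top$, and impose also the rank condition at $\infty$. We obtain
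$$Gq=0,\qquad\operatorname{rank}G'(\zeta)=k-1\quad\text{for all }\zeta\in\mathbb C\cup\{\infty\}, \tag{11}$$
where $q=(q_1,\dots,q_k)^\top$. Let $W^0$ correspond to this $G$. Then $\Delta_{M^0}(W^0)=0$.

*Step 3: the derivative is onto.* For a variation $\dot G$, column operations and $Gq=0$ show that the derivative of $\det G$ is $q_1^{-1}\det[\dot Gq,\ G']$. Since $\sigma$ is onto, $y=\dot Gq$ is an arbitrary element of $\mathcal P_m^k$.

If $\det[y,G']=0$, then $y=G'a$ for a rational vector $a=(a_2,\dots,a_k)^\top$. By (11) at finite points, $a$ has no poles. By (11) at $\infty$, $\deg a_j\le m-m_j$. The kernel of $y\mapsto\det[y,G']$ thus has dimension at most $\sum_{j\ge2}(m-m_j+1)$. Its image has dimension at least
$$k(m+1)-\sum_{j\ge2}(m-m_j+1)=n+1 .$$
So the derivative is onto $\mathcal P_n$.

*Step 4: passage to generic $M$.* For $w=\sum_{i<m}w_i\lambda^i\in\mathcal P_{m-1}^k$, the vector $\xi=(\lambda I-M_{22})^{-1}M_{21}w$ is polynomial exactly when
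$$\sum_{i<m}M_{22}^iM_{21}w_i=0 .$$
By controllability, this linear system has full row rank at $M^0$, and $w^0=(q_j\alpha_j)_{j=1}^k$ solves it there. Let $w(M)$ be the orthogonal projection of $w^0$ onto its solution space. This is a rational function of $M\in\mathcal M(\mathcal G)$, regular and nonzero at $M^0$.

Let $C(M)$ be the $3k\times(m+1)$ coefficient matrix of the stacked vector $(\lambda w,\ w,\ M_{12}\xi)$, with $w=w(M)$. At $M^0$, the entries of this vector are $\lambda q_j\alpha_j$, $q_j\alpha_j$ and $q_j\beta_j$. So $C(M^0)$ has full column rank, because $\sigma$ is onto. Also $W^0C(M^0)=0$, because $Gq=0$. Put
$$W(M)=W^0\big(I-C(C^\top C)^{-1}C^\top\big),\qquad C=C(M).$$
This is rational in $M$, regular at $M^0$, and equal to $W^0$ there.

Since $W(M)C(M)=0$, the matrix defining $\Delta_M(W(M))$ annihilates the vector $(w,\xi)$, which is generically nonzero. Hence $\Delta_M(W(M))=0$. By Step 3, some minor of order $n+1$ of the derivative of $\Delta_M$ at $W(M)$ is nonzero at $M^0$. This minor is rational in $M$, so it is nonzero for generic $M$. ∎
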